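# Asymptotically Exact LMI Conditions for LPV Time-Delay Systems with Continuous Coefficients and Poissonian Parameter Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear parameter-varying (LPV) systems with a parameter-dependent delay, where the parameter is a Markov jump process on a compact set. The matrices, the delay and the jump density are continuous. The $\mathcal L_2$ gain is taken over all nonanticipative disturbances and all initial parameters. Zakwan gave a sufficient parameter-dependent linear matrix inequality (LMI) for mean-square stability and $\mathcal L_2$ performance, with a weight that is linear in the jump rate. We determine the smallest weight for which this LMI is valid, and show that its worst case grows like the square root of the rate. We then extend the LMI to a sequence of parameter-dependent LMIs that is necessary and sufficient. For a stable system, the $N$-th member has size $O(N)$ and overestimates the gain by $O(1/N)$. Convex synthesis conditions follow. They approach the best gain of linear gain-scheduled controllers of any order, including controllers that contain the plant delay. An example shows that their rate $1/N$ is optimal for delay-free controllers of order $O(N)$.

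**Keywords:** LPV systems, stochastic hybrid systems, random delay, bounded real lemma, output feedback.

## 1 Introduction

LPV systems whose parameters jump at random times extend Markov jump linear systems to a continuum of modes. In the delay-free case, analysis and state feedback were treated by Briat [4], and output feedback by Zakwan [14]. A parameter-dependent delay adds a difficulty. When the delay increases, the system reads part of its past a second time, so the delay operator can amplify energy.

Zakwan [15] gave sufficient LMIs for this class. His main result, [15, Theorem 1], accounts for the amplification by the weight $1+2\bar\lambda(\rho)h$, where $\bar\lambda$ is the jump intensity and $h$ bounds the delay. Weights linear in the jump rate are also customary for finitely many modes; see, e.g., [13].

Exact results are known in neighbouring settings. For a deterministic constant delay, rational comparison systems were studied in [16], and the Bessel–Legendre LMIs [11] are asymptotically necessary for stability [1]. For delays driven by a finite Markov chain, Briat [5] recently proved converse Lyapunov–Krasovskii theorems for exponential mean-square stability. His functionals act on the whole history and involve the transition probabilities over a delay interval. We know of no necessary and sufficient test for the $\mathcal L_2$ gain under such jumping delays that uses matrices of finite size, even for finitely many modes.

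This paper makes three contributions, under the continuity and compactness assumptions of Section 2.

1. We find the pointwise smallest weight $m(\rho)$ for which the LMI of [15, Theorem 1] is valid. It satisfies $m(\rho)\le1+\min\{\bar\lambda(\rho)h,\sqrt{\lambda^*h}\}$, where $\lambda^*=\max\bar\lambda$. We also compute its worst case exactly.
2. We embed that LMI in a sequence that characterizes mean-square stability and the $\mathcal L_2$ gain, with error $O(1/N)$ at level $N$. This is the main result, Theorem 2.
3. We give convex output-feedback conditions that are asymptotically exact within the controller class (17). A convex nonconservative design was proposed as future work in [15].

Section 2 contains the model and auxiliary results. Sections 3 and 4 treat analysis and synthesis. Section 5 gives examples, and Section 6 concludes.

We write $\mathbb S^n$ ($\mathbb S^n_{>0}$) for the symmetric (positive definite) matrices, $\mathrm{Sym}[A]=A+A^T$, and $*$ for blocks determined by symmetry. Lebesgue measure is $\mu$, the Euclidean norm is $|\cdot|$, and the supremum norm on $C([-h,0],\mathbb R^n)$ is $|\cdot|_C$. The constant $c$ may change from line to line.

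## 2 System Description and Preliminaries

Consider

$$
\begin{aligned}
\dot x&=A(\rho)x+A_d(\rho)x_d+B(\rho)u+E(\rho)w,\\
z&=C(\rho)x+C_d(\rho)x_d+D(\rho)u+F(\rho)w,
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbb R^n$ and $x_d(t)=x(t-\tau(\rho(t)))$. The initial function $\phi$ is continuous on $[-h,0]$, with $h>0$. The history is $x_t(s)=x(t+s)$, $s\in[-h,0]$. Until Section 4 we take $u\equiv0$.

The parameter is a right-continuous Markov jump process on a compact subset $\mathscr B$ of a Euclidean space, with $\mu(\mathscr B)>0$. Its generator is

$$
(\mathcal LP)(\rho)=\int_{\mathscr B}\lambda(\theta,\rho)[P(\theta)-P(\rho)]\,d\theta .
$$

**Throughout, the system matrices, $\tau:\mathscr B\to[0,h]$ and $\lambda:\mathscr B^2\to[0,\infty)$ are continuous.** Put

$$
\bar\lambda(\rho)=\int_{\mathscr B}\lambda(\theta,\rho)\,d\theta,\qquad \lambda^*=\max\bar\lambda,\qquad H=\max\tau-\min\tau .
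$$

Finite Markov chains are covered by taking one interval for each mode.

A *signal* is a process that is progressively measurable for the filtration of $\rho$. We write $\|f\|_T^2=\mathbb E\int_0^T|f|^2dt$ and omit $T$ when $T=\infty$. For an absolutely continuous signal $X$ with $\|\dot X\|_T<\infty$, Dynkin's formula reads

$$
\mathbb E\big[X^TP(\rho)X\big]_{t=0}^{t=T}=\mathbb E\int_0^T\big(2X^TP\dot X+X^T(\mathcal LP)X\big)dt.\tag{2}
$$

**Definition 1.** System (1) is *mean-square stable* (MSS) if, for $w=0$, we have $\mathbb E|x(t)|^2\to0$ for every $\phi$ and $\rho(0)$.

**Definition 2.** The *$\mathcal L_2$ gain* $\gamma_*$ is the infimum of all $\gamma$ such that, for $\phi=0$, we have $\|z\|\le\gamma\|w\|$ for every signal $w$ and every $\rho(0)$.

**Definition 3.** For $a\in[0,h]$, let

$$
m(\rho,a)=\mathbb E\big[\#\{t\ge0:\tau(\rho(t))=t+a\}\ \big|\ \rho(0)=\rho\big],\qquad m(\rho)=m(\rho,0).
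$$

Thus $m(\rho,a)$ is the expected number of future readings of a sample of age $a$. For a finite chain with transition probabilities $p_{ij}(t)$, it equals $\sum_{j:\tau_j\ge a}p_{ij}(\tau_j-a)$. Weighting the history by transition probabilities is an idea already present in [5].

For a signal $f$, extended by zero to negative times, and for $a\le h$, set

$$
(\mathcal D_af)(t)=\mathbf 1\{\tau(\rho(t))\ge a\}\,f\big(t-\tau(\rho(t))+a\big).
$$

These operators are causal. Norm bounds for causal maps also hold for $\|\cdot\|_T$, by truncating the input.

**Lemma 1.** For $a\in[0,h]$, $\ \|\mathcal D_af\|^2=\mathbb E\int_0^\infty m(\rho(s),a)|f(s)|^2ds$.

*Proof.* Between jumps, the map $t\mapsto s=t-\tau(\rho(t))+a$ is a translation. Summing over these intervals gives, on each path,

$$
\int_0^\infty|\mathcal D_af|^2dt=\int_0^\infty|f(s)|^2\,\#\{t\ge s:\tau(\rho(t))=t-s+a\}\,ds .
$$

Take expectations and use the Markov property at time $s$. ∎

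Let $p_k(\nu)=e^{-\nu}\nu^k/k!$ and

$$
S(\nu)=\sum_{k\ge0}\ \max_{0\le r\le\nu}p_k(r).
$$

In universal coding this is the Shtarkov sum [12] of the Poisson family.

**Proposition 1.**

(a) The function $m(\rho,a)$ is the unique bounded solution of

$$
m(\rho,a)=\mathbf 1\{a\le\tau(\rho)\}e^{-\bar\lambda(\rho)(\tau(\rho)-a)}+\int_a^h\!\!\int_{\mathscr B}e^{-\bar\lambda(\rho)(b-a)}\lambda(\theta,\rho)m(\theta,b)\,d\theta\,db.\tag{3}
$$

The weight $m(\rho)$ is continuous, and $0<m(\rho)\le1+\bar\lambda(\rho)h$.

(b) $m(\rho,a)\le S(\lambda^*H)\le1+\min\{\lambda^*H,\sqrt{\lambda^*H}\}$.

(c) For given $\lambda^*,H>0$, the supremum of $\max_\rho m(\rho)$ over all $(\mathscr B,\lambda,\tau)$ is $S(\lambda^*H)$. Moreover, $S(\nu)\sim\sqrt{2\nu/\pi}$ as $\nu\to\infty$.

*Proof.* We begin with (b). Every time counted in Definition 3 lies in $[t_0,t_0+H]$, where $t_0=(\min\tau-a)^+$. By uniformization, we may write $\rho(t_0+s)=\theta_{\mathcal N(s)}$, where $\mathcal N$ is a Poisson process of rate $\lambda^*$ independent of the Markov chain $(\theta_k)$. With $s_k=\tau(\theta_k)-a-t_0\le H$, the count is

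$$
\sum_k\mathbf 1\{s_k\ge0,\ \mathcal N(s_k)=k\}.
$$

Given the chain, its mean is $\sum_{k:s_k\ge0}p_k(\lambda^*s_k)\le S(\lambda^*H)$.

The function $p_k$ increases on $[0,k]$ and then decreases. So, for noninteger $\nu$ and a Poisson variable $\mathcal N_\nu$ of mean $\nu$,

$$
S'(\nu)=\sum_{k>\nu}p_k'(\nu)=\frac{\mathbb E(\mathcal N_\nu-\nu)^+}{\nu}=\frac{\mathbb E|\mathcal N_\nu-\nu|}{2\nu}\le\min\Big\{1,\frac1{2\sqrt\nu}\Big\}.
$$

Since $S$ is continuous and $S(0)=1$, (b) follows. The central limit theorem gives $S'(\nu)\sim(2\pi\nu)^{-1/2}$, and hence the asymptotic formula in (c).

For the rest of (c), take disjoint unit intervals $I_0,\dots,I_J$ with $J\ge\lambda^*H$. Let the parameter jump from $I_k$ into $I_{\min(k+1,J)}$ at rate $\lambda^*$, and put $\tau=\min(k/\lambda^*,H)$ on $I_k$. On $I_0$ we have $m\ge\sum_{k\le J}p_k(\min(k,\lambda^*H))$, which tends to $S(\lambda^*H)$ as $J\to\infty$.

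For (a), conditioning on the first jump gives (3), and Gronwall's inequality gives uniqueness. Continuity and positivity of $m(\rho)$ follow from (3) at $a=0$. The change of variables in Lemma 1 also gives

$$
\int_0^hm(\theta,b)\,db=\mathbb E\big[\mu\{t\ge0:t\le\tau(\rho(t))\}\ \big|\ \rho(0)=\theta\big]\le h .
$$

Inserting this in (3) yields $m(\rho)\le1+\bar\lambda(\rho)h$. ∎

The next lemma supplies a filter. It rests on matrix-exponential distributions of order $N$ with relative variance $O(N^{-2})$. Concentrated distributions of this kind are constructed by Battagliola and Peralta [2, 3], in [2] from Laguerre polynomials. We include a short derivation of the explicit bound that we need.

**Lemma 2.** For each $N\ge1$ there are a Hurwitz matrix $\mathsf A\in\mathbb R^{N\times N}$, a column $\mathsf b$ and a row $\mathsf c$, depending only on $N$ and $h$, such that $\kappa(r)=\mathbf 1_{[0,h]}(r)-\mathsf ce^{\mathsf Ar}\mathsf b$ satisfies

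$$
\int_0^\infty|\kappa(r)|\,dr\le\frac{4h}{N+1}.
$$

*Proof.* The Laguerre functions $\ell_k(r)=e^{-r/2}L_k(r)$ are orthonormal on $(0,\infty)$ and satisfy

$$
r\ell_k=(2k+1)\ell_k-(k+1)\ell_{k+1}-k\ell_{k-1}.
$$

Put $J=\lceil N/2\rceil$ and $g(s,r)=\sum_{k<J}(J-k)\ell_k(s)\ell_k(r)$. Summation by parts gives

$$
(r-s)g(s,r)=\sum_{k=1}^Jk\,[\ell_k(s)\ell_{k-1}(r)-\ell_{k-1}(s)\ell_k(r)].
$$

By orthonormality,

$$
\frac{\iint(r-s)^2g^2\,dr\,ds}{\iint s^2g^2\,dr\,ds}
=\frac{2\sum_{k=1}^Jk^2}{\sum_{k<J}(J-k)^2(6k^2+6k+2)}
=\frac{10}{3J^2+3J+4}<\frac{16}{(N+1)^2}.
$$

Hence some $s>0$ satisfies $\int(r/s-1)^2g^2dr<16(N+1)^{-2}\int g^2dr$.

Let $\Theta=hr/s$, where $r$ has density proportional to $g(s,r)^2$. Then $\mathbb E|\Theta-h|\le4h/(N+1)$. The function $\mathbb P(\Theta>t)$ is $e^{-st/h}$ times a polynomial of degree at most $2J-2\le N-1$. It therefore equals $\mathsf ce^{\mathsf At}\mathsf b$, with $\mathsf A$ the Jordan block of size $N$ and eigenvalue $-s/h$. Finally, $\int|\kappa|=\mathbb E|\Theta-h|$. ∎

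Definition 1 requires no uniformity in the initial data. The following lemma shows that uniformity is automatic.

**Lemma 3.** If (1) is MSS, the solutions of $\dot x=Ax+A_dx_d+q$ satisfy

$$
\|x\|+\|x_d\|\le c\,(|\phi|_C+\|q\|)
$$

with one constant $c$ for all $\phi$, all $\rho(0)$ and all signals $q$.

*Proof.* First let $q=0$, and put $V(t,\phi,\rho)=\mathbb E|x_t|_C^2$ for $\rho(0)=\rho$. For $t\ge2h$ we have $|x_t|_C^2\le2|x(t)|^2+2h\int_{t-h}^t|\dot x|^2$. Lemma 1 and Proposition 1 give $\mathbb E\int_{t-h}^t|x_d|^2\le c\,\mathbb E\int_{t-2h}^t|x|^2$. Thus $V(t,\phi,\rho)\to0$ for each $(\phi,\rho)$.

By Gronwall's inequality, $V$ is locally bounded and is continuous in $\phi$. Let $\Phi_\rho(s)\phi$ be the history at time $s$ with the parameter frozen at $\rho$. It is continuous in $(\phi,\rho)$. Conditioning on the first jump gives

$$
V(t,\phi,\rho)=e^{-\bar\lambda(\rho)t}|\Phi_\rho(t)\phi|_C^2+\int_0^t\!\!\int_{\mathscr B}e^{-\bar\lambda(\rho)s}\lambda(\theta,\rho)V(t-s,\Phi_\rho(s)\phi,\theta)\,d\theta\,ds .
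$$

By dominated convergence, $V(t,\cdot,\cdot)$ is jointly continuous.

Put $|\phi|_L=|\phi|_C+\mathrm{Lip}(\phi)$. The set $\mathcal K=\{|\phi|_L\le1\}$ is compact for $|\cdot|_C$. There is also a deterministic $c_0$ with $|x_{t+h}|_L\le c_0|x_t|_C$ on every path. A finite open cover of $\mathcal K\times\mathscr B$ gives a Borel function $\hat t$, taking finitely many values, such that $V(\hat t(\phi,\rho),\phi,\rho)\le1/(2c_0^2)$ on this set.

Define stopping times, each taking finitely many values, by

$$
T_0=h,\qquad T_{j+1}=T_j+h+\hat t\big(x_{T_j}/|x_{T_j}|_L,\ \rho(T_j)\big),
$$

with $0/0=0$. Linearity and the Markov property give $\mathbb E|x_{T_j}|_L^2\le2^{-j}c_0^2|\phi|_C^2$. The increments lie in $[h,L]$, where $L=h+\max\hat t$. So $t\in[T_j,T_{j+1})$ forces $j>(t-h)/L-1$, and Gronwall's inequality gives

$$
\mathbb E|x_t|_C^2\le c\,|\phi|_C^2\sum_{j>(t-h)/L-1}2^{-j}\qquad(t\ge h).
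$$

Fix $T$ for which the right side at $t=T$ is at most $|\phi|_C^2/4$.

For general $q$, let $a_j^2=\mathbb E|x_{jT}|_C^2$ and $b_j^2=\mathbb E\int_{jT}^{(j+1)T}|q|^2$. Superposition, the Markov property and Gronwall's inequality give $a_{j+1}\le a_j/2+cb_j$. They also give $\mathbb E|x_t|_C^2\le c(a_j^2+b_j^2)$ on $[jT,(j+1)T]$. Summing over $j$ proves the claim. ∎

The last preliminary result is the necessity half of a bounded real lemma, proved by the usual Riccati method.

**Lemma 4.** Consider $\dot X=\mathbf A(\rho)X+\mathbf E(\rho)v$, $\mathbf z=\mathbf C(\rho)X+\mathbf F(\rho)v$, with continuous coefficients. Suppose that, for some $\alpha,c>0$,

$$
\|\mathbf z\|_T^2-\|v\|_T^2+2\alpha(\|X\|_T^2+\|v\|_T^2)\le c|X(0)|^2
$$

for all $T$, $X(0)$, $\rho(0)$ and all square-integrable signals $v$. Then there is a polynomial $P$, positive definite on $\mathscr B$, such that

$$
\mathcal M[P]:=\begin{bmatrix}\mathrm{Sym}[P\mathbf A]+\mathcal LP&P\mathbf E&\mathbf C^T\\ *&-I&\mathbf F^T\\ *&*&-I\end{bmatrix}\prec0\quad\text{on }\mathscr B.\tag{4}
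$$

*Proof.* Put $s(X,v)=|\mathbf z|^2-|v|^2+\alpha(|X|^2+|v|^2)$. Taking $X(0)=0$, constant $v$ and $T\to0$ in the hypothesis gives $s(0,v)\le-\alpha|v|^2$ for every $\rho$. Hence

$$
X^T\dot P_tX=\max_v\big\{2X^TP_t(\mathbf AX+\mathbf Ev)+X^T(\mathcal LP_t)X+s(X,v)\big\},\qquad P_0=0,
$$

defines a locally Lipschitz differential equation in the Banach space of continuous symmetric matrix functions on $\mathscr B$.

Apply (2) to $X^TP_{T-t}(\rho)X$, including the time derivative. This gives

$$
X(0)^TP_T(\rho(0))X(0)=\max_v\ \mathbb E\int_0^Ts\,dt ,
$$

where the maximum is attained by the pointwise maximizing linear feedback. The choice $v=0$ and the hypothesis give $0\prec P_T\preceq cI$ for $T>0$. The solution therefore exists for all time.

The expression in braces is affine in $P_t$. Thus the continuous function $P=T^{-1}\int_0^TP_t\,dt\succ0$ satisfies

$$
2X^TP(\mathbf AX+\mathbf Ev)+X^T(\mathcal LP)X+s(X,v)\le T^{-1}X^TP_TX\le (c/T)|X|^2 .
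$$

For $T>c/\alpha$, a Schur complement gives (4). Uniform polynomial approximation preserves the strict inequalities. ∎

## 3 Stability and Performance Analysis

### 3.1 Stability Result Using the Optimal Weight

Let $\delta:\mathscr B\to\mathbb R$ be continuous and let $\gamma>0$. We seek continuous functions $P:\mathscr B\to\mathbb S^n_{>0}$ and $Z:\mathscr B^2\to\mathbb S^n$, and constant $Q,R\in\mathbb S^n_{>0}$, such that for all $\theta,\rho\in\mathscr B$

$$
\int_{\mathscr B}Z(\theta,\rho)\,d\theta=0,\tag{5}
$$

$$
\begin{bmatrix}\mathrm{Sym}[PA]+\Lambda+\delta Q-R&PA_d+R&PE&C^T&hA^TR\\ *&-Q-R&0&C_d^T&hA_d^TR\\ *&*&-\gamma^2I&F^T&hE^TR\\ *&*&*&-I&0\\ *&*&*&*&-R\end{bmatrix}\prec0.\tag{6}
$$

Omitted arguments are $\rho$, and

$$
\Lambda=\mu(\mathscr B)\lambda(\theta,\rho)[P(\theta)-P(\rho)]+Z(\theta,\rho).\tag{7}
$$

The choice $\delta=1+2\bar\lambda h$ gives the condition of [15, Theorem 1].

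As in [4, 10], the variable $Z$ only removes an integral. Averaging over $\theta$ replaces $\Lambda$ by $\mathcal LP$. Conversely, the choice of $Z$ that makes $\Lambda=\mathcal LP$ satisfies (5).

**Theorem 1.**

(a) If $\delta\ge m$ on $\mathscr B$ and (5)–(6) are feasible, then (1) is MSS and $\gamma_*<\gamma$.

(b) If $\delta(\rho_0)<m(\rho_0)$ at some point $\rho_0$, there is a scalar system with the same $\mathscr B,\lambda,\tau$ for which (5)–(6) are feasible with $\gamma=1$, although $\gamma_*>1$.

*Proof.* (a) Put $X=x$, $e=x-x_d$, $\varepsilon=h$ and $\zeta=(X,x_d,w)$. By a Schur complement and compactness, the averaged form of (6) says that for some $\alpha>0$ and all $\zeta,\rho$,

$$
\begin{aligned}
&2X^TP\dot X+X^T(\mathcal LP)X+\delta x^TQx-x_d^TQx_d\\
&\qquad+\varepsilon^2\dot x^TR\dot x-e^TRe+|z|^2-\gamma^2|w|^2\le-\alpha|\zeta|^2 .
\end{aligned}\tag{8}
$$

Here $\dot X$, $\dot x$ and $z$ denote the linear functions of $\zeta$ given by the system equations.

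Along any solution,

$$
\begin{aligned}
\|Q^{1/2}x_d\|_T&\le\|\sqrt\delta\,Q^{1/2}x\|_T+c|\phi|_C,\\
\|R^{1/2}e\|_T&\le\varepsilon\|R^{1/2}\dot x\|_T+c|\phi|_C .
\end{aligned}\tag{9}
$$

The first bound follows from Lemma 1, because $x_d-\mathcal D_0x$ is supported in $[0,h]$ and bounded by $|\phi|_C$. For the second, extend $\dot x$ by zero to negative times. Then

$$
x(t)-x_d(t)=\int_0^{\tau(\rho(t))}\dot x(t-r)\,dr+e_0(t),\tag{10}
$$

where $e_0$ is supported in $[0,h]$, is bounded by $2|\phi|_C$, and vanishes if $\phi$ is constant. Minkowski's inequality gives the second bound.

Integrate (8), and use (2), (9) and $P\succ0$. With $c$ independent of $T$, we obtain

$$
\|z\|_T^2-\gamma^2\|w\|_T^2+\alpha\|\zeta\|_T^2\le c|\phi|_C\big(|\phi|_C+\|\zeta\|_T\big).
$$

For $\phi=0$ this gives $\gamma_*^2\le\gamma^2-\alpha$. For $w=0$ it gives $\|\zeta\|<\infty$, so $\|X\|$ and $\|\dot X\|$ are finite. Then $\mathbb E|X(t)|^2$ is integrable with an integrable derivative, and so tends to zero.

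(b) Choose a continuous $\tilde\delta>\max(\delta,0)$ with $\tilde\delta(\rho_0)<m(\rho_0)$. Consider

$$
\dot x=-kx+k\,\tilde\delta(\rho)^{-1/2}w,\qquad z=x_d .
$$

For $P=\tilde\delta/k$, $R=0$ and $\gamma=1$, the left side of (8) is

$$
-(\tilde\delta^{1/2}x-w)^2-(\tilde\delta-Q\delta-k^{-1}\mathcal L\tilde\delta)x^2-(Q-1)x_d^2 .
$$

This is uniformly negative definite for $Q$ slightly above $1$ and every large $k$. For each such $k$ it remains so with a small $R>0$. Hence (5)–(6) are feasible.

Now start at $\rho_0$ and take $w=\mathbf 1_{[0,b]}$ with $b=k^{-1/2}$. If there is no jump in $[0,b]$, then $x(t)=\tilde\delta(\rho_0)^{-1/2}(1-e^{-kt})$ on that interval. Lemma 1 gives

$$
\gamma_*^2\ge\frac{\|z\|^2}{b}\ge e^{-\lambda^*b}(1-2b)\frac{m(\rho_0)}{\tilde\delta(\rho_0)},
$$

which exceeds $1$ for large $k$. ∎

### 3.2 Stability Result Using a Filtered History

Fix a constant $\bar m\ge\sup_{\rho,a}m(\rho,a)$, for example $S(\lambda^*H)$. For $N\ge1$, take $\mathsf A,\mathsf b,\mathsf c$ from Lemma 2, and use the same letters for their Kronecker products with $I_n$. Define

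$$
\dot\xi=\mathsf A\xi+\mathsf b\dot x,\qquad G(\rho)=\mathsf ce^{\mathsf A(h-\tau(\rho))},\qquad e=x-x_d-G(\rho)\xi,\qquad \varepsilon_N=\frac{4h\sqrt{\bar m}}{N+1}.\tag{11}
$$

For $N=0$, omit $\xi$ and put $\varepsilon_0=h$.

Let $X=(x,\xi)$ and $\zeta=(X,x_d,w)$. By (1) and (11), each of $X,\dot X,x,\dot x,x_d,e,z,w$ is a linear function of $\zeta$. Denote the corresponding matrices by $\Pi_X,\Pi_{\dot X}$, and so on. The level-$N$ LMI, of size $n(N+2)+\dim w$, is

$$
\begin{aligned}
&\mathrm{Sym}[\Pi_X^TP\Pi_{\dot X}]+\Pi_X^T\Lambda\Pi_X+m\,\Pi_x^TQ\Pi_x-\Pi_{x_d}^TQ\Pi_{x_d}\\
&\qquad+\varepsilon_N^2\Pi_{\dot x}^TR\Pi_{\dot x}-\Pi_e^TR\Pi_e+\Pi_z^T\Pi_z-\gamma^2\Pi_w^T\Pi_w\prec0
\end{aligned}\tag{12}
$$

for all $\theta,\rho\in\mathscr B$, with $\Lambda$ as in (7). The unknowns are a continuous $P:\mathscr B\to\mathbb S_{>0}^{n(N+1)}$, a continuous symmetric $Z$ satisfying (5), and constant $Q,R\succeq0$. Level $0$ is equivalent to (5)–(6) with $\delta=m$.

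**Theorem 2.**

(a) If (12) is feasible at some level, then (1) is MSS and $\gamma_*<\gamma$.

(b) If (1) is MSS, then $\gamma_*<\infty$. Moreover, there is $M>0$, depending on the system but not on $N$, such that (12) is feasible whenever

$$
N\ge1,\qquad \varepsilon_N\le\frac1{8M},\qquad \gamma\ge\gamma_*+18M^2\varepsilon_N .
$$

One can take $P$ polynomial, $Q=0$ and $R=(\gamma/\varepsilon_N)I$.

Consequently, (1) is MSS with $\gamma_*<\gamma$ **if and only if** (12) is feasible at some level. For an MSS system and all large $N$, the infimum $\gamma_N$ of the feasible values of $\gamma$ satisfies

$$
0\le\gamma_N-\gamma_*\le\frac{72M^2h\sqrt{\bar m}}{N+1}.
$$

*Proof.* Level $0$ is covered by Theorem 1. Let $N\ge1$ and $\varepsilon=\varepsilon_N$.

*Step 1: the approximation error.* For a signal $f$ extended by zero, and with $\tau=\tau(\rho(t))$, put

$$
(\Delta f)(t)=\int_0^\tau f(t-r)\,dr-G(\rho(t))\int_0^\infty e^{\mathsf Ar}\mathsf bf(t-r)\,dr .
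$$

The definition of $G$ and the substitution $a=\tau-r$ give

$$
(\Delta f)(t)=\int_0^\infty\kappa(r+h-\tau)f(t-r)\,dr=\int_{-\infty}^h\kappa(h-a)(\mathcal D_af)(t)\,da .
$$

For $a\ge0$, Lemma 1 gives $\|\mathcal D_af\|\le\sqrt{\bar m}\,\|f\|$. The same bound holds for $a<0$, because then $\mathcal D_af=\mathcal D_0[f(\cdot+a)]$ and $f(\cdot+a)$ is a signal with the same norm as $f$. Minkowski's inequality, Lemma 2 and causality yield

$$
\|\Delta f\|_T\le\varepsilon\|f\|_T.\tag{13}
$$

*Step 2: sufficiency.* Averaging (12) over $\theta$ gives (8), with $\delta=m$ and the present $X,e,\varepsilon$. Run the filter from $\xi(0)=0$ along a solution of (1). By (10), $e=\Delta\dot x+e_0$. Since $\Delta$ commutes with $R^{1/2}$, (13) gives the second bound in (9). The first bound is unchanged. The last paragraph of the proof of Theorem 1(a) now proves (a).

*Step 3: a delay-free model.* Assume that (1) is MSS. Replace $x_d$ in both equations of (1) by $x(t-\tau)+q$, and take a constant initial function. By Lemma 3, superposition and causality, $\gamma_*$ is finite and there is $M$ such that

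$$
\begin{aligned}
\|x\|_T+\|\dot x\|_T&\le M(\|w\|_T+\|q\|_T+|x(0)|),\\
\|z\|_T&\le\gamma_*\|w\|_T+M(\|q\|_T+|x(0)|).
\end{aligned}\tag{14}
$$

Next treat $e$ as a free input, by substituting $x_d=x-G\xi-e$ in (1) and in the filter equation. With

$$
v=(\gamma w,\ \sqrt{\gamma/\varepsilon}\,e),\qquad \mathbf z=(z,\ \sqrt{\gamma\varepsilon}\,\dot x),
$$

we obtain a delay-free system

$$
\dot X=\mathbf AX+\mathbf Ev,\qquad\mathbf z=\mathbf CX+\mathbf Fv.\tag{15}
$$

Take any trajectory of (15), and extend $x$ to negative times by the constant $x(0)$. Solving the filter equation gives

$$
x-G\xi-e=x(t-\tau)+q,\qquad q=\Delta\dot x-e-Ge^{\mathsf At}\xi(0).
$$

Thus (14) applies to this trajectory. Since $\mathsf A$ is Hurwitz, (13) gives

$$
\|q\|_T+|x(0)|\le\varepsilon\|\dot x\|_T+\beta,\qquad \beta:=\|e\|_T+c_N|X(0)|,
$$

with $c_N$ independent of $T$ and $\rho(0)$.

*Step 4: necessity and the rate.* Put $\gamma_1=\gamma_*+2M^2\varepsilon$. As $M\varepsilon\le1/8$, (14) implies

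$$
\|x\|_T+\|\dot x\|_T\le2M(\|w\|_T+\beta),\qquad\|z\|_T\le\gamma_1\|w\|_T+2M\beta.\tag{16}
$$

By the Cauchy–Schwarz inequality and $\gamma\ge\gamma_1+16M^2\varepsilon$,

$$
\|z\|_T^2\le\gamma\Big(\gamma_1\|w\|_T^2+\frac{\beta^2}{4\varepsilon}\Big),\qquad
\varepsilon\|\dot x\|_T^2\le8M^2\varepsilon\|w\|_T^2+\frac{\beta^2}{8\varepsilon}.
$$

Therefore

$$
\|\mathbf z\|_T^2-\|v\|_T^2\le-8\gamma M^2\varepsilon\|w\|_T^2-\frac{\gamma}{4\varepsilon}\|e\|_T^2+\frac{3\gamma c_N^2}{4\varepsilon}|X(0)|^2 .
$$

By (16) and the stability of the filter, we also have $\|X\|_T\le c(\|v\|_T+|X(0)|)$. So (15) satisfies the hypothesis of Lemma 4 for a small $\alpha$, and (4) holds with a polynomial $P\succ0$.

The change of variables $\zeta\mapsto(X,v)$ is invertible. After a Schur complement, it turns (4) into (12) with $\Lambda=\mathcal LP$, $Q=0$ and $R=(\gamma/\varepsilon)I$. ∎

### 3.3 Discussion

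The proof of [15, Theorem 1] bounds the integral of $x^TQx$ over a window of length $2h$ by $2h\,x(t)^TQx(t)$. This step fails when $x(t)=0$ and $x$ is nonzero elsewhere in the window. Under our assumptions the statement is nevertheless true, by Theorem 1(a) and Proposition 1(a). Every solution of that LMI also solves level $0$ of (12).

Theorem 1(b) shows that no further improvement can come from lowering the weight. The filter removes the remaining conservatism as $N\to\infty$.

The proofs of Theorems 1(a) and 2(a) also apply to bounded Borel data and decision variables, provided that the LMIs hold with a uniform margin.

## 4 Stabilization by Gain-Scheduled Feedback

Let $y=C_y(\rho)x+C_{yd}(\rho)x_d+F_y(\rho)w$ be measured, with continuous coefficients. Consider the controllers

$$
\begin{bmatrix}\dot x_c\\u\end{bmatrix}=K(\rho)\begin{bmatrix}x_c\\y\end{bmatrix}+K_d(\rho)\,x_c(t-\tau(\rho)),\tag{17}
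$$

with continuous gains and any order $n_c=\dim x_c\ge0$. The state feedback with memory in [15] is the case $y=(x,x_d)$, $n_c=0$. We call (17) *delay-free* if $K_d=0$. Let $\gamma_{\rm opt}$ be the infimum of the closed-loop gain over all controllers (17) that make the loop MSS.

Fix $N\ge1$ and $\gamma>0$. Keeping $u$ and $y$ in the construction of (15) gives

$$
\dot X=\mathbf AX+\mathbf Ev+\mathbf Bu,\qquad\mathbf z=\mathbf CX+\mathbf Fv+\mathbf Du,\qquad y=\mathbf C_yX+\mathbf F_yv.\tag{18}
$$

Put $\mathcal V=[\mathbf C_y\ \ \mathbf F_y\ \ 0]$ and $\mathcal U=[\mathbf B^T\ \ 0\ \ \mathbf D^T]$. We seek continuous symmetric $W(\rho)$, $Y(\rho)$, $U(\theta,\rho)$ and a scalar $\sigma$ such that, for all $\theta,\rho$,

$$
\mathcal M[W]\prec\sigma\mathcal V^T\mathcal V,\tag{19a}
$$

$$
\begin{bmatrix}\mathrm{Sym}[\mathbf AY]+\int_{\mathscr B}\lambda(\theta,\rho)[U(\theta,\rho)-Y(\rho)]d\theta&\mathbf E&Y\mathbf C^T\\ *&-I&\mathbf F^T\\ *&*&-I\end{bmatrix}\prec\sigma\,\mathcal U^T\mathcal U,\tag{19b}
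$$

$$
\begin{bmatrix}W(\rho)&I\\I&Y(\rho)\end{bmatrix}\succ0,\qquad\begin{bmatrix}U(\theta,\rho)&Y(\rho)\\Y(\rho)&Y(\theta)\end{bmatrix}\succ0.\tag{19c}
$$

The next proposition adapts the elimination method of [7] and the jump-system constructions of [6, 14].

**Proposition 2.** The LMIs (19) are feasible if and only if, for some delay-free controller, the closed loop of (18) satisfies (4) with a continuous $\mathcal P\succ0$. The controller can then be chosen of order $n(N+1)$.

*Proof.* Let $\chi=(X,x_c)$ and $(p,p_c)=\mathcal P(\rho)\chi$. The quadratic form of the closed-loop matrix (4) at $(\chi,v,\eta)$ is

$$
2\chi^T\mathcal P\dot\chi+\chi^T(\mathcal{LP})\chi-|v|^2+2\eta^T\mathbf z-|\eta|^2 .
$$

The gain $K$ enters only through

$$
2\begin{bmatrix}p_c\\ \mathbf B^Tp+\mathbf D^T\eta\end{bmatrix}^TK\begin{bmatrix}x_c\\y\end{bmatrix}.
$$

The projection lemma [7] states that $\Psi+\mathrm{Sym}[L_1^TKL_2]\prec0$ has a solution $K$ exactly when $\Psi$ is negative definite on both $\ker L_1$ and $\ker L_2$. Put $W=\mathcal P_{11}$ and $Y=(\mathcal P^{-1})_{11}$. The two kernel conditions are as follows.

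- On $\{x_c=0,\ y=0\}$, the form is that of $\mathcal M[W]$ on $\ker\mathcal V$.
- On $\{p_c=0,\ \mathbf B^Tp+\mathbf D^T\eta=0\}$, we have $X=Y(\rho)p$. The form is that of the left side of (19b) on $\ker\mathcal U$, with $U$ replaced by $U_0$. Here $U_0$ is defined by $p^TU_0(\theta,\rho)p=\chi^T\mathcal P(\theta)\chi$ for $\chi=\mathcal P(\rho)^{-1}(p,0)$.

By Finsler's lemma, negativity on these kernels is equivalent to (19a)–(19b), with $U_0$ in place of $U$, for large $\sigma$. By compactness, one $\sigma$ serves for all $\rho$.

Suppose that a controller and $\mathcal P$ exist. A Schur complement gives $\mathcal P\succeq\mathrm{diag}(Y^{-1},0)$. Hence $W\succeq Y^{-1}$ and $U_0\succeq Y(\rho)Y(\theta)^{-1}Y(\rho)$. Adding small multiples of $I$ to $W$ and $U_0$ gives (19).

Conversely, given a solution of (19), put $\Sigma=W-Y^{-1}\succ0$ and

$$
\mathcal P=\begin{bmatrix}W&-\Sigma\\-\Sigma&\Sigma\end{bmatrix}\succ0 .
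$$

Then $(\mathcal P^{-1})_{11}=Y$, and $p_c=0$ means $x_c=X$. Thus $U_0=Y(\rho)Y(\theta)^{-1}Y(\rho)\prec U$, and both kernel conditions hold. For each $\rho$ we obtain a gain, which remains valid in a neighbourhood of $\rho$. The inequality is affine in $K$, so a finite partition of unity gives a continuous $K(\rho)$. ∎

**Theorem 3.**

(a) If (19) is feasible, some delay-free controller of order $n(N+1)$ makes (1) MSS with closed-loop gain below $\gamma$.

(b) Suppose that a controller (17) makes (1) MSS with gain $\gamma_K$. Then there are $c$ and $N_0$, depending on the plant and this controller, such that (19) is feasible for all $N\ge N_0$ and $\gamma\ge\gamma_K+c/N$.

In particular, the infimum of the values of $\gamma$ feasible in (19) tends to $\gamma_{\rm opt}$ as $N\to\infty$.

*Proof.* (a) Take the controller of Proposition 2. The closed-loop inequality (4) gives (8), with $X$ replaced by $(x,\xi,x_c)$, $Q=0$, $\varepsilon=\varepsilon_N$ and $R=(\gamma/\varepsilon_N)I$. Along the true closed loop, (9) holds by (10) and (13). The last paragraph of the proof of Theorem 1(a) applies, with the controller's initial state included in $\phi$.

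(b) The closed loop has the form (1), with state $(x,x_c)$. For large $N$ and $\gamma\ge\gamma_K+c/N$, Theorem 2(b) gives (8) with $Q=0$ and $R=(\gamma/\varepsilon_N)I$. The filter states are now $(\xi,\xi_c)$ and the errors are $(e,e_c)$.

Set $e_c=0$ and discard the nonnegative term $\gamma\varepsilon_N|\dot x_c|^2$. What remains is equivalent to (4) for the plant (18) in feedback with a delay-free controller. That controller has state $(x_c,\xi_c)$ and is obtained from (17) by replacing $x_c(t-\tau)$ with $x_c-G\xi_c$. Proposition 2 now gives (19). ∎

**Remark 1.** The inequalities are strict, so $P,W,Y,U$ and $K$ can be taken polynomial. So can $Z$ when $\lambda$ is polynomial. The integrals in (19) can be removed as in (5) and (7). As in [15], the resulting LMIs must still be verified over the whole parameter set.

## 5 Illustrations

### 5.1 Stability Analysis

Let $\mathscr B=[0,1]$, $\lambda\equiv\lambda_0$ and $\tau(\rho)=h\rho$. Substitution in (3) shows that

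$$
m(\rho,a)=\mathbf 1\{a\le h\rho\}e^{-\lambda_0(h\rho-a)}+\frac1h\int_0^{h-a}(1-e^{-\lambda_0t})\,dt<2 .
$$

Here the optimal weight stays bounded for all jump rates and delay bounds. Consider

$$
\dot x=-x+\tfrac12x_d+w,\qquad z=x .
$$

For $\delta=2$, $P=4$, $Q=3/2$, $R=0$ and $\gamma=4$, the left side of (8) is

$$
-4x^2+4xx_d+8xw-\tfrac32x_d^2-16w^2 .
$$

This is negative definite, since $-4+\frac83+1<0$. With a small $R>0$, Theorem 1 proves MSS and $\gamma_*<4$ for every $h$ and $\lambda_0$.

For comparison, let $h\ge3$ and $\lambda_0h\ge4$, and take either $\delta=1+2\lambda_0h$ or $\delta=1+\lambda_0h$. Adding the left sides of (8) at $(x,x_d,w)=(1,1,0)$ and $(1,3,0)$ gives

$$
2\mathcal LP+(2\delta-10)Q+(h^2/2-4)R+2 .
$$

This is positive at a minimizer of $P$, where $\mathcal LP\ge0$. With either linear weight, the LMI is therefore infeasible for every $\gamma$.

Higher levels are sometimes needed. The equation $\dot x=-x(t-h)$ is stable for $h<\pi/2$, and has $m\equiv1$. At level $0$, the left sides of (8) at $(1,1,0)$ and $(1,-1,0)$ sum to at least $2\mathcal LP+(2h^2-4)R$. So level $0$ is infeasible for $\sqrt2\le h<\pi/2$. By Theorem 2, every sufficiently high level proves stability.

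### 5.2 Stabilization by Output Feedback

This example shows that the order $1/N$ in Theorem 3 cannot be improved. Without jumps, the obstruction is the known slow decay of the Hankel singular values of delay systems [8, 9]. Take $\tau\equiv h$, any $\lambda$, and

$$
\dot x=-x+w,\qquad z=x(t-h)-u,\qquad y=w .
$$

The controller $\dot x_c=-x_c+y$, $u=x_c(t-h)$ attains $\gamma_{\rm opt}=0$. Theorem 3 therefore gives delay-free controllers of order $N+1$ with gain $O(1/N)$.

Conversely, take any delay-free controller (17) of order $n_c$, and fix $\rho(0)$. Let $\psi$ lie in the span of $\sin(k\pi t/h)$, $1\le k\le n_c+1$. Apply $w=\dot\psi+\psi$ on $[0,h]$ and $w=0$ afterwards, so that $x=\psi$ on $[0,h]$.

On the event that no jump occurs in $[0,h]$, the vector $x_c(h)\in\mathbb R^{n_c}$ is a deterministic linear function of $\psi$. Choose $\psi\ne0$ in its kernel. On that event, $u=0$ after time $h$, so $z(t)=\psi(t-h)$ on $(h,2h]$. Since $\|w\|^2=\int_0^h(\dot\psi^2+\psi^2)\,dt$, the closed-loop gain is at least

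$$
\frac{e^{-\lambda^*h/2}}{\sqrt{1+\pi^2(n_c+1)^2/h^2}} .
$$

## 6 Concluding Remarks

For continuous data on a compact parameter set, the sufficient condition of [15] has been sharpened to its optimal weight and extended to a necessary and sufficient sequence of LMIs. The same construction gives convex synthesis conditions whose values converge to the optimum in the class (17).

Several questions remain. We give no a priori bound on the constant $M$ or on the degrees of the polynomial variables. The lower bound of Section 5.2 concerns controller order, and does not exclude faster analysis tests. Our synthesis result also makes no comparison with nonlinear controllers, or with gains that depend on the past of the parameter.
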